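\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\et}[1]{\mathsf{et}\sem{#1}}
\newcommand{\ET}[1]{\mathsf{infer}[#1]}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\samp}{\mathrel{:\approx}}
\newcommand{\nd}{\mathrel{{<}{>}}}
\newcommand{\Bdy}{\mathsf{Bdy}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\GMem}{\mathsf{GMem}}
\newcommand{\pos}[1]{\langle #1\rangle}
\newcommand{\sg}{\sigma_{\mathsf g}}
\newcommand{\sloc}{\sigma_{\mathsf l}}
\newcommand{\heta}{\widehat{\eta}}

\title{A Short Soundness Proof for the\\ Expected Value Analysis of Recursive Programs}
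\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avanzini, Moser and Schaper bound the expected values of recursive probabilistic programs by solving first-order constraints. Their soundness proof approximates the semantics by bounded recursion depth, which rests on continuity, and it nests two inductions. We give a proof without approximants and without continuity. Among the procedure environments that satisfy the procedure templates there is a greatest one. A structural induction shows that it is a pre-fixed point, and Park induction does the rest. The proof covers the whole language, including mutual recursion, local variables and non-determinism. We check the side-conditions of a call under the logical context of the caller. This includes the non-negativity contexts for which the original proof is written. The original rule is printed with the context of the callee, which we show to be unsound if contexts are arbitrary.
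\end{abstract}

\noindent\emph{Keywords:} probabilistic programs, expectation transformers, recursion, Park induction.

\section{Introduction}

A tool that infers bounds on probabilistic programs is only as trustworthy as the argument that connects its constraints to the program's behaviour. For loops this argument is short: the semantics is a least fixed point, and the constraints say that the inferred bound is a pre-fixed point. For recursive procedures the fixed point is a higher-order object, while the constraints remain first-order.

Avanzini, Moser and Schaper~\cite{AMS23} developed such an analysis for \textsc{PWhile}, an imperative language with sampling, non-deterministic choice, loops, local variables and mutually recursive procedures. They attach to each procedure a \emph{template}, that is, a pair of a pre- and a post-expectation indexed by logical variables. They then replace the expectation transformer $\et{\cdot}$ by a symbolic counterpart $\ET{\cdot}$ that emits constraints. Their main theorem, the \emph{Soundness Theorem}, states that $\ET{\cdot}$ bounds $\et{\cdot}$ from above whenever the constraints hold.

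The proof in~\cite[Appendix~B]{AMS23}, the only one we know of, first writes the semantics as the limit of its approximations of bounded recursion depth. That step needs continuity of the transformer, and hence a separate induction over commands and the monotone convergence theorem. The proof continues by induction on the depth, with a side induction on commands that unfolds the body of the callee at each call.

\paragraph{Contributions.}
We prove the Soundness Theorem by treating recursion in the same way as loops. The environment to which Park induction is applied is the supremum of all environments that satisfy the templates. This removes continuity, monotone convergence, the approximants and the induction on depth. What remains is one structural induction, which never enters the body of a callee, and a closing argument of a few lines. We use no lemma of~\cite{AMS23}. Besides the Knaster--Tarski theorem we need only the routine monotonicity check that makes the semantics well defined, and we include it. The use of an extremal implementation of a specification is an old idea from non-probabilistic program logics (see Section~\ref{s:related}). What we add is its use as a proof of this theorem.

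We also account explicitly for logical contexts and for the instantiation of logical variables at calls, which the original proof leaves aside. Doing so shows that one premise needs care. The side-conditions of a call have to be checked under the context of the \emph{caller}, whereas~\cite{AMS23} prints that of the \emph{callee}. Theorem~\ref{t:sound} uses the former and allows arbitrary contexts. It implies the printed statement under a compatibility condition (Corollary~\ref{c:printed}), which holds for the non-negativity contexts assumed in the original proof. With no condition on contexts, the printed statement is false.

\paragraph{Outline.}
Section~\ref{s:overview} explains the idea on an example. Sections~\ref{s:language} and~\ref{s:inference} recall the language and the analysis, and state the theorem. Section~\ref{s:proof} proves it. Sections~\ref{s:related} and~\ref{s:conclusion} discuss related work and conclude. The appendix contains the fixed-point theorem and two routine verifications.

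\section{Recursion by Park Induction}\label{s:overview}

Consider the leading example of~\cite{AMS23}, which counts how many of $n$ balls hit a given bin.
\begin{verbatim}
  def balls(n):
    var b := 0
    if (n > 0) { b := balls(n-1); if (Bernoulli(1/5)) { b := b+1 } };
    return b
\end{verbatim}
Write $\pos{x}$ for $\max(x,0)$ and $r$ for the returned value. The template for this procedure claims that, for every real $\ell\ge0$, the expected value of $K^\ell=\pos{r}+\ell$ is at most $H^\ell=\pos{n}/5+\ell$. For the post-expectation $K^\ell$, the continuation of the recursive call is bounded by $K^{\ell+1/5}$. Granting the claim for that call, the body is bounded by
\[
  [n>0]\cdot\bigl(\pos{n-1}/5+\ell+1/5\bigr)+[n\le0]\cdot\ell \;=\; H^\ell .
\]
Soundness has to justify this circular use of the claim.

Park induction is the natural tool, and~\cite{AMS23} lists it among the laws of the transformer. But it asks for a candidate transformer defined on \emph{all} post-expectations, and the template speaks only about the $K^\ell$. We fill the gap by taking the greatest monotone transformer $\heta$ with $\heta\,K^\ell\le H^\ell$ for all $\ell\ge0$. The calculation above says that the body, with calls interpreted by $\heta$, again satisfies these inequalities. So it lies below $\heta$, simply because $\heta$ is the greatest. Hence $\heta$ is a pre-fixed point, and we never have to compute it.

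\section{The Language and its Semantics}\label{s:language}

\paragraph{Syntax.}
We follow~\cite[Section~3]{AMS23}. A program $\mathsf P$ has finitely many global variables and finitely many procedures $p$, each with parameters $\vec x_p$ and a body $\Bdy_p$. Commands are given by
\begin{align*}
C,D::={}&\kw{skip}\mid x\samp G\mid x\samp q(\vec E)\mid \kw{return}\ E\mid \kw{var}\ x\leftarrow E\ \kw{in}\ C\\
&\mid C;D\mid \kw{if}\ B\ \kw{then}\ C\ \kw{else}\ D\mid \kw{while}\ B\ \kw{do}\ C\mid C\nd D .
\end{align*}
No variable is shadowed. A memory $\sigma\in\Mem$ assigns integers to the variables in scope. Its global part is $\sg\in\GMem$ and its local part is $\sloc$. An expression $E$ denotes an integer $\sem E\sigma$, a guard $B$ denotes a $\{0,1\}$-valued function $[B]$ on memories, and a sampling instruction $G$ denotes a (sub)distribution $\sem G\sigma$ on $\Z$. A function on memories is extended to a larger scope by ignoring the new variables.

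\paragraph{Expectation transformers.}
An \emph{expectation} is a function into $[0,\infty]$, with the convention $0\cdot\infty=0$. All functions are ordered point-wise. An \emph{environment} $\eta$ gives for each procedure $q$ a monotone map
\[
 \eta\,q\colon(\Z\times\GMem\to[0,\infty])\to(\Z^{\mathrm{ar}(q)}\times\GMem\to[0,\infty]).
\]
Environments form a complete lattice in which suprema are taken point-wise. For a map $F$ on a complete lattice put $\lfp F=\inf\{x\mid Fx\le x\}$. \emph{Park induction}~\cite{Park} is the immediate consequence
\begin{equation}\label{e:park}
 Fx\le x\quad\Longrightarrow\quad\lfp F\le x .
\end{equation}

\begin{figure}[t]
\[
\begin{array}{ll}
\toprule
\text{Command} & \text{Value of }\et{\,\cdot\,}^\eta_f\,g\text{ at }\sigma\\
\midrule
\kw{skip} & g(\sigma)\\[2pt]
x\samp G & \sum_{v}(\sem G\sigma)(v)\cdot g(\sigma[x\mapsto v])\\[2pt]
x\samp q(\vec E) & \eta\,q\,\bigl(\lambda(v,\tau).\,g((\sloc\uplus\tau)[x\mapsto v])\bigr)\,(\sem{\vec E}\sigma,\sg)\\[2pt]
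\kw{return}\ E & f(\sem E\sigma,\sg)\\[2pt]
\kw{var}\ x\leftarrow E\ \kw{in}\ C & \et C^\eta_f\,g\,(\sigma[x\mapsto\sem E\sigma])\\[2pt]
C;D & \et C^\eta_f\,(\et D^\eta_f\,g)\,(\sigma)\\[2pt]
\kw{if}\ B\ \kw{then}\ C\ \kw{else}\ D & \bigl([B]\cdot\et C^\eta_f\,g+[\neg B]\cdot\et D^\eta_f\,g\bigr)(\sigma)\\[2pt]
\kw{while}\ B\ \kw{do}\ C & \lfp\bigl(\lambda h.\,[B]\cdot\et C^\eta_f\,h+[\neg B]\cdot g\bigr)(\sigma)\\[2pt]
C\nd D & \max\bigl(\et C^\eta_f\,g,\ \et D^\eta_f\,g\bigr)(\sigma)\\
\bottomrule
\end{array}
\]
\caption{The expectation transformer of~\cite{AMS23}, with a misprint in the sampling clause ($f$ for $g$) corrected.}
\label{f:et}
\end{figure}

Figure~\ref{f:et} defines $\et C^\eta_f\,g$. Here the expectation $g$ on $\Mem$ is the continuation after normal termination, and the expectation $f$ on $\Z\times\GMem$ is the continuation after a $\kw{return}$. A body that ends without $\kw{return}$ yields $0$:
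\[
 \et p^\eta f\,(\vec v,\tau)=\et{\Bdy_p}^\eta_f\,\bigl(\lambda\sigma.\,f(0,\sg)\bigr)\,(\tau\uplus\{\vec x_p\mapsto\vec v\}).
\]
Let $\Phi\,\eta=\lambda p.\,\et p^\eta$. The semantics of the program is $\et{\mathsf P}=\lfp\Phi$, and $\et p$ abbreviates $\et p^{\et{\mathsf P}}$.

\begin{proposition}[Well-definedness]\label{p:wd}
The functionals in the loop clause are monotone, and $\Phi$ is a monotone map from environments to environments. Thus each $\lfp$ above is a least fixed point.
\end{proposition}

The proof is a direct check, given in Appendix~\ref{a:proofs}. In~\cite{AMS23} least fixed points are also described as $\sup_nF^n(\bot)$. Our argument applies to either description, so we need not know that they agree (see Appendix~\ref{a:background}).

\section{Inference}\label{s:inference}

\paragraph{Terms and templates.}
\emph{Terms} are real-valued expressions over program variables, \emph{logical variables}, and dedicated variables $\vec a$ and $r$ for arguments and results. They are closed under substitution, addition and multiplication by $[B]$. The term $\mathbb E_{x\leftarrow G}\,T$ denotes the expected value of $T$ when $x$ is drawn from $G$. In~\cite{AMS23} terms are non-negative combinations of guarded expressions, but their shape plays no role here.

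Logical variables range over a fixed domain, which may be $\Z$, $\mathbb Q$ or $\mathbb R$. For a \emph{valuation} $\theta$ of the logical variables, $|T|_\theta$ is the function of the remaining variables that $T$ denotes.

Each procedure $p$ comes with logical variables $\vec\ell_p$, the only ones that occur in its analysis. It has a \emph{context} $\Gamma_p$, which is a condition on $\vec\ell_p$, and a \emph{template} $\langle H_p,K_p\rangle$. Besides $\vec\ell_p$ and the global variables, $H_p$ may mention $\vec a$, and $K_p$ may mention $r$. Terms of the latter kind are called \emph{post-terms}. Whenever $\theta\models\Gamma_p$, the functions $|H_p|_\theta$ and $|K_p|_\theta$ are required to be non-negative. They are then expectations on $\Z^{\mathrm{ar}(p)}\times\GMem$ and on $\Z\times\GMem$, respectively.

\paragraph{The symbolic transformer.}
Figure~\ref{f:infer} defines $\ET C_S\,T$ for a post-term $S$ and a term $T$ over the program variables in scope and the logical variables. For procedures,
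\[
 \ET p\,S=\bigl(\ET{\Bdy_p}_S\,(S[r\mapsto0])\bigr)[\vec x_p\mapsto\vec a].
\]
At each loop and each choice the analysis picks a term $U$ of the same kind as $T$. At each call it picks terms $\vec W$, with values in the domain of the logical variables, which mention \emph{only local and logical variables}.

\begin{figure}[t]
\[
\begin{array}{lll}
\toprule
\text{Command} & \ET{\,\cdot\,}_S\,T & \text{Side-conditions}\\
\midrule
\kw{skip} & T\\[2pt]
x\samp G & \mathbb E_{x\leftarrow G}\,T\\[2pt]
x\samp q(\vec E) & H_q[\vec a\mapsto\vec E,\ \vec\ell_q\mapsto\vec W] & \Gamma_q[\vec\ell_q\mapsto\vec W],\\
 & & T[x\mapsto r]\le K_q[\vec\ell_q\mapsto\vec W]\\[2pt]
\kw{return}\ E & S[r\mapsto E]\\[2pt]
\kw{var}\ x\leftarrow E\ \kw{in}\ C & (\ET C_S\,T)[x\mapsto E]\\[2pt]
C;D & \ET C_S\,(\ET D_S\,T)\\[2pt]
\kw{if}\ B\ \kw{then}\ C\ \kw{else}\ D & \multicolumn{2}{l}{[B]\cdot\ET C_S\,T+[\neg B]\cdot\ET D_S\,T}\\[2pt]
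\kw{while}\ B\ \kw{do}\ C & U & B\Rightarrow\ET C_S\,U\le U,\\
 & & \neg B\Rightarrow T\le U,\quad 0\le U\\[2pt]
C\nd D & U & \ET C_S\,T\le U,\quad \ET D_S\,T\le U\\
\bottomrule
\end{array}
\]
\caption{The symbolic transformer of~\cite{AMS23}, with logical contexts left to Theorem~\ref{t:sound}. The condition $0\le U$ is built into the definition of terms in~\cite{AMS23}.}
\label{f:infer}
\end{figure}

The \emph{side-conditions} of $\ET C_S\,T$, or of $\ET p\,S$, are all those generated while computing it, including the ones of subcommands. A side-condition \emph{holds at} $\theta$ if it is true under $\theta$ for all values of the non-logical variables.

\begin{theorem}[Soundness]\label{t:sound}
Suppose that, for every procedure $p$ and every $\theta\models\Gamma_p$, the side-conditions of $\ET p\,K_p$ hold at $\theta$ and
\begin{equation}\label{e:main}
 \bigl|\ET p\,K_p\bigr|_\theta\le|H_p|_\theta .
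\end{equation}
Then
\[
 \et p\,|S|_\theta\le\bigl|\ET p\,S\bigr|_\theta
\]
for every procedure $p$, post-term $S$ and valuation $\theta$ such that $|S|_\theta\ge0$ and the side-conditions of $\ET p\,S$ hold at $\theta$. In particular, $\et p\,|K_p|_\theta\le|H_p|_\theta$ whenever $\theta\models\Gamma_p$.
\end{theorem}

\paragraph{The context of a call.}
As printed in~\cite[Section~4]{AMS23}, inequality~\eqref{e:main} is required under $\Gamma_p$. The conditions for loops and choices are required at all valuations, and the two conditions of a call to $q$ are required at the valuations satisfying $\Gamma_q$. We call these the \emph{printed constraints}.

Say that the contexts are \emph{compatible} if, whenever $p$ calls $q$ and $\theta\models\Gamma_p$, some valuation satisfying $\Gamma_q$ agrees with $\theta$ on $\vec\ell_p$. This is automatic for $p=q$. It holds if each context says that its variables are non-negative, which is the convention of the proof in~\cite{AMS23}. It also holds if the contexts are satisfiable and distinct procedures share no logical variable.

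\begin{corollary}\label{c:printed}
Suppose that the contexts are compatible and that the printed constraints for all $\ET p\,K_p$ are valid. Then $\et p\,|S|_\theta\le|\ET p\,S|_\theta$ for every $p$, every $\theta\models\Gamma_p$ and every post-term $S$ with $|S|_\theta\ge0$ for which the printed side-conditions of $\ET p\,S$ are valid.
\end{corollary}

Compatibility cannot simply be dropped. Let $q()$ return $1$, and let $p()$ call $q$ and return the result. Use a single logical variable $\ell$, the instantiation $\ell\mapsto0$, and
\[
 \Gamma_q=(\ell=0),\quad K_q=\pos r,\qquad
 \Gamma_p=(\ell\ge0),\quad K_p=\pos r+\pos\ell,\qquad H_p=H_q=1 .
\]
Both $\ET q\,K_q$ and $\ET p\,K_p$ equal $1$. The conditions of the call are $0=0$ and $\pos r+\pos\ell\le\pos r$, and both are true under $\Gamma_q$. So the printed constraints are valid. Yet $\et p\,|K_p|_\theta=2$ when $\theta(\ell)=1$.

\section{Soundness}\label{s:proof}

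Call an environment $\eta$ \emph{conforming} if
\[
 \eta\,q\,|K_q|_\theta\le|H_q|_\theta\qquad\text{for all procedures $q$ and all }\theta\models\Gamma_q .
\]
The environment need not have anything to do with the bodies of the procedures.

\begin{lemma}\label{l:body}
Let $\eta$ be conforming. If $|S|_\theta\ge0$ and the side-conditions of $\ET p\,S$ hold at $\theta$, then $\et p^\eta\,|S|_\theta\le|\ET p\,S|_\theta$.
\end{lemma}

\begin{proof}
Fix $\eta$, $S$ and $\theta$. Write $|T|$ for $|T|_\theta$, $\et C$ for $\et C^\eta_{|S|}$, and $\ET C$ for $\ET C_S$. We show by induction on $C$ that, for every expectation $g$ and every term $T$ such that the side-conditions of $\ET C\,T$ hold at $\theta$,
\begin{equation}\label{e:ind}
 g\le|T|\quad\Longrightarrow\quad\et C\,g\le\bigl|\ET C\,T\bigr| .
\end{equation}
The lemma is the instance $C=\Bdy_p$, $T=S[r\mapsto0]$, $g=|T|$, with $\vec x_p$ renamed to $\vec a$.

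\smallskip\noindent\emph{Atomic commands other than calls.}
For $\kw{skip}$ the conclusion is the premise. For $x\samp G$, average the premise over the value of $x$. For $\kw{return}\ E$, both sides are $|S[r\mapsto E]|$.

\smallskip\noindent\emph{Declaration, conditional and sequence.}
For a declaration, evaluate the induction hypothesis at $\sigma[x\mapsto\sem E\sigma]$. For a conditional, use it for the branch that the guard selects. For $C;D$, it gives $\et D\,g\le|\ET D\,T|$, which is the premise of~\eqref{e:ind} for $C$ with the expectation $\et D\,g$ and the term $\ET D\,T$.

\smallskip\noindent\emph{Choice.}
We have $\et C\,g\le|\ET C\,T|\le|U|$, and the same for $D$. So the maximum is at most $|U|$.

\smallskip\noindent\emph{Loop.}
The function $|U|$ is an expectation. The induction hypothesis for $|U|$ and $U$, followed by the side-conditions, gives
\[
 [B]\cdot\et C\,|U|+[\neg B]\cdot g\;\le\;[B]\cdot\bigl|\ET C\,U\bigr|+[\neg B]\cdot|T|\;\le\;|U| .
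\]
Now apply~\eqref{e:park}.

\smallskip\noindent\emph{Call $x\samp q(\vec E)$.}
Fix $\sigma$ and put $\theta'=\theta[\vec\ell_q\mapsto|\vec W|(\sigma)]$. The first side-condition says that $\theta'\models\Gamma_q$. As $\vec W$ mentions neither global variables nor $r$, it has the same value at $\sloc\uplus\tau\uplus\{r\mapsto v\}$ as at $\sigma$. The second side-condition, evaluated there, gives
\[
 g\bigl((\sloc\uplus\tau)[x\mapsto v]\bigr)\;\le\;|T|\bigl((\sloc\uplus\tau)[x\mapsto v]\bigr)\;\le\;|K_q|_{\theta'}(v,\tau)
 \qquad\text{for all }v,\tau .
\]
Since $\eta\,q$ is monotone and $\eta$ is conforming,
\[
 \et{x\samp q(\vec E)}\,g\,(\sigma)
 \;\le\;\eta\,q\,|K_q|_{\theta'}\,(\sem{\vec E}\sigma,\sg)
 \;\le\;|H_q|_{\theta'}(\sem{\vec E}\sigma,\sg).
\]
The right-hand side is the value of $|H_q[\vec a\mapsto\vec E,\ \vec\ell_q\mapsto\vec W]|$ at $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sound}]
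Let $\heta$ be the supremum of all conforming environments. Suprema are point-wise, so $\heta$ is conforming. By Lemma~\ref{l:body} and~\eqref{e:main}, for all $p$ and all $\theta\models\Gamma_p$,
\[
 (\Phi\,\heta)\,p\,|K_p|_\theta\;=\;\et p^{\heta}\,|K_p|_\theta\;\le\;\bigl|\ET p\,K_p\bigr|_\theta\;\le\;|H_p|_\theta .
\]
Thus $\Phi\,\heta$ is conforming, and therefore $\Phi\,\heta\le\heta$. By~\eqref{e:park}, $\et{\mathsf P}\le\heta$, so $\et{\mathsf P}$ is conforming too. The theorem is now Lemma~\ref{l:body} for $\eta=\et{\mathsf P}$, and its last sentence follows by~\eqref{e:main}.
\end{proof}

\paragraph{Continuity is not used.}
The proof also applies where finite approximation fails. Add a command $\kw{pick}\ x$ that maps $g$ to $\lambda\sigma.\inf_{v\in\Z}g(\sigma[x\mapsto v])$, and analyse it as $T[x\mapsto E]$ for any chosen $E$. This clause is monotone and satisfies~\eqref{e:ind}, so Theorem~\ref{t:sound} extends to it, with $\lfp$ as defined in Section~\ref{s:language}.

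Now let $d(n)$ call $d(n-1)$ if $n>0$ and then return, and let $p()$ pick $x$ and call $d(x)$. For the constant post-expectation $\mathbf 1$ we have $\Phi^i(\bot)\,d\,\mathbf 1=\lambda n.\,[\pos n<i]$, and hence $\Phi^i(\bot)\,p\,\mathbf 1=0$ for every $i$. But any fixed point $\eta$ of $\Phi$ has $\eta\,d\,\mathbf 1=\mathbf 1$, by induction on $n$, so $\et p\,\mathbf 1=1$. Here a bound on all the approximants is not a bound on the semantics.

\section{Related Work}\label{s:related}

\paragraph{Expected value analysis.}
The language, the analysis and the Soundness Theorem are due to Avanzini, Moser and Schaper~\cite{AMS23}. Apart from the call, the cases of Lemma~\ref{l:body} are the standard ones and correspond to theirs. They also state Park induction for environments, as their procedure-invariant law, but construct no environment to apply it to, and their proof uses approximants. Moser and Schaper~\cite{MS26} prove a similar theorem by structural induction, for quantum programs with loops but without procedures.

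\paragraph{Probabilistic recursion.}
Olmedo et al.~\cite{OKKM} prove a recursion rule for upper bounds, in a language without parameters or local variables. They define the semantics as a limit of finite inlinings and use continuity to identify it with the least fixed point. Schr\"oer et al.~\cite{SBKKM} replace calls by encodings of their quantitative specifications in an intermediate verification language. This is close in spirit to interpreting calls by $\heta$.

\paragraph{Specifications as programs.}
Regarding a specification as the extremal program that meets it goes back at least to Schwarz's generic commands~\cite{Schwarz} and Morgan's specification statement~\cite{Morgan}. It is the usual basis for reasoning about recursion in the refinement calculus~\cite{BvW}. The environment $\heta$ is the counterpart of this construction for upper bounds on expectations. The treatment of logical variables in~\cite{AMS23} follows Kleymann~\cite{Kleymann}.

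\section{Conclusion}\label{s:conclusion}

Once calls are checked under the context of the caller, loops and recursion in the analysis of~\cite{AMS23} are sound for the same reason: the constraints exhibit a pre-fixed point. For a loop it is the term chosen by the analysis. For the procedures it is the greatest environment that satisfies their templates.

\appendix

\section{Mathematical Background}\label{a:background}

\begin{theorem}[Knaster--Tarski~\cite{Tarski}]\label{t:kt}
If $F$ is a monotone map on a complete lattice, then $\inf\{x\mid Fx\le x\}$ is the least fixed point of $F$.
\end{theorem}

This theorem only identifies our $\lfp$ as the least fixed point. The proof of soundness uses two facts about $\lfp$. One is~\eqref{e:park}. The other is that $F\le F'$ implies $\lfp F\le\lfp F'$, which holds because every pre-fixed point of $F'$ is one of $F$. For monotone maps, both facts also hold for $\sup_nF^n(\bot)$, by comparing iterates. Hence Theorem~\ref{t:sound} holds under that description as well.

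\section{Omitted Proofs}\label{a:proofs}

\begin{proof}[Proof of Proposition~\ref{p:wd}]
We check by induction on $C$ that $\et C^\eta_f\,g$ is monotone in $(\eta,f,g)$. For a call, $\eta\le\eta'$ and $k\le k'$ give $\eta\,q\,k\le\eta\,q\,k'\le\eta'\,q\,k'$. For a loop, the induction hypothesis shows that the functional is monotone in $h$ and grows with $(\eta,f,g)$, so its $\lfp$ grows too. The other clauses use only composition, evaluation at a memory, non-negatively weighted sums and maxima, all of which preserve the order. Hence $\et p^\eta f$ is monotone in $f$ and in $\eta$. Theorem~\ref{t:kt} gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:printed}]
Let $\theta\models\Gamma_p$. By Theorem~\ref{t:sound} it suffices to show that the side-conditions arising in $p$ hold at $\theta$. This is clear for loops and choices. For a call to $q$, choose a valuation that satisfies $\Gamma_q$ and agrees with $\theta$ on $\vec\ell_p$. The two conditions of the call hold at that valuation. They mention no logical variable outside $\vec\ell_p$, so they hold at $\theta$.
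\end{proof}

\end{document}
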